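# Conditional Lower Bounds for Learning Agreements of Boxes Beyond Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frazier, Goldman, Mishra and Pitt use membership queries to learn the agreement of $s$ axis-parallel boxes in $E^d$, given a samplable intersection, in time polynomial in $s$ and $9^d$. This is polynomial time for $d=O(\log s)$. We give two conditional proofs that this range cannot be enlarged by any factor tending to infinity, and that $9^d$ cannot be replaced by $2^{o(d)}$. The first holds for arbitrary hypotheses and constant error. It assumes that noisy linear equations over a large field are hard to solve when the dimension is a large constant and almost all equations are noisy. The second assumes only the randomized Exponential Time Hypothesis. It holds for inverse-polynomial error and for learners that, like the original one, describe their nonnegative region as a union of boxes. Both bounds allow membership queries, and both hold when the learner knows the intersection of the boxes exactly.

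## 1 Introduction

A consistently ignorant teacher [16] holds several candidate concepts and answers "?" wherever they disagree. The most substantial algorithm of [16] concerns boxes. It cuts space into $3^d$ regions around the intersection of the boxes and learns each region separately. Within a region the boxes share a corner, and membership queries solve the problem in time polynomial in both $s$ and $d$. The exponential cost thus comes entirely from the number of regions, and one might hope to avoid it. Under the assumptions below, it cannot be made subexponential while the dependence on $s$ stays polynomial.

**The Model:** We prove our bounds for instances that look especially favorable to the learner.

**Definition 1** *The* agreement *of a finite set of boxes labels a point 1 if it lies in all of them, 0 if it lies in none, and "?" otherwise. A* centered $(s,d)$-instance *consists of the agreement of at most $s$ boxes in $E^d$ whose intersection is $[-\frac12,\frac12]^d$, and a distribution that gives the origin probability $\frac12$.*

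A PAC-MEMB learner receives $s$, $d$ and $\epsilon$, draws labeled examples, and queries rational points of its choice. With probability at least $9/10$ it must output a ternary hypothesis of error at most $\epsilon$. Time is measured on a randomized Turing machine and includes one evaluation of the hypothesis. Logarithms have base 2.

**Definition 2** *A* box hypothesis *is one whose set of points labeled 1 or "?" is given as an explicit union of products of intervals.*

The algorithm of [16] outputs box hypotheses, and every agreement of boxes is one.

**From Formulas to Centered Instances:** All our targets arise from DNF formulas. The following lemma adds boxes that make queries near the common intersection uninformative. Write points of $E^{2n}$ as $(y_i,y_i')_{i\le n}$. For $z\in\{0,1\}^n$, let $\iota(z)$ be the point with $y_i=y_i'=2z_i-1$.

**Lemma 1** *For every $r$-term DNF $\varphi$ on $n\geq1$ variables there is an agreement $A_\varphi$ of at most $r+2n$ boxes in $E^{2n}$, with intersection $[-\frac12,\frac12]^{2n}$, that labels $\iota(z)$ with "?" if $\varphi(z)=1$ and with 0 otherwise. A membership query to $A_\varphi$ can be answered efficiently with at most one query to $\varphi$.*

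**Proof:** Every box is $[-1,1]^{2n}$ with some added restrictions. For each $i$ take two *guards*,
$$\{y_i\le\tfrac12,\ y_i'\ge-\tfrac12\}\quad\text{and}\quad\{y_i\ge-\tfrac12,\ y_i'\le\tfrac12\}.$$
For each term take the box that requires $y_i\ge-\frac12$ for each literal $z_i$, and $y_i\le\frac12$ for each literal $\bar z_i$. The guards intersect in $[-\frac12,\frac12]^{2n}$, and every term box contains this cube.

The label of a point that lies in a guard, or outside $[-1,1]^{2n}$, does not depend on $\varphi$. At any other point, each pair $y_i,y_i'$ lies entirely above $\frac12$ or entirely below $-\frac12$. Put $z_i=1$ or $z_i=0$ accordingly. The point lies in a term's box exactly when $z$ satisfies that term. □

**The Assumptions:** The *randomized Exponential Time Hypothesis* (ETH) says that, for some $\xi>0$, no bounded-error algorithm decides $n$-variable 3SAT in time $O(2^{\xi n})$. By sparsification [18], we may assume that each variable occurs a bounded number of times.

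Our other assumption is a form of learning parity with noise (LPN) over large fields. For positive integers $T,D,g$, put
$$w=Tg,\qquad q=2^w,\qquad \mathbb F=\mathbb F_q,\qquad \beta=2^{-g}.$$
A secret $\kappa\in\mathbb F^D$ is chosen uniformly. An *LPN sample* is a pair $(a,b)$ with $a$ uniform in $\mathbb F^D$. With probability $\beta$ we have $b=\langle\kappa,a\rangle$, and otherwise $b$ is uniform.

**Assumption A** *For all $T$ and $k$ there is a $D$ such that, for infinitely many $g$, no circuit of size $q^k$ recovers $\kappa$ from independent LPN samples with probability at least $\frac12$.*

In words, an inverse-polynomial fraction of random points is planted on a hyperplane, and the exponent needed to find it is unbounded as the dimension grows. The obvious attack guesses $D$ correct equations and takes about $q^{D/T}$ trials.

Large-field LPN [19] and hidden subspaces with noise rate near 1 [12] have both served as cryptographic assumptions. The parameter range above is our own choice, and we do not know how to derive it from the usual forms of LPN. This is why we also prove a bound from ETH.

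**Negative results:** We show that for every $c$ there is a $C$ for which centered instances with $d\le C\log s$ cannot be learned

- in time $s^c$ with $\epsilon=1/10$ and any hypotheses, under Assumption A (Theorem 8);
- in time $(s/\epsilon)^c$ with $\epsilon=1/s$ and box hypotheses, under randomized ETH (Theorem 13).

In these two senses, the range $d=O(\log s)$ of [16, Theorem 9] is optimal.

**General techniques:** Theorem 8 needs a cryptographic target whose examples have only $O(\log s)$ bits. We use a sparse union of secret quadrics over $\mathbb F$. With geometrically decreasing weights, each quadric is hidden by the ones after it. The learner cannot produce a new point on any quadric, so its queries are useless. Finally, arithmetic on an algebraic curve expresses a quadric of density $2^{-Tg}$ by $2^{3g}$ terms over $O(g)$ variables. The exponent 3 depends on neither $T$ nor $D$, and this is what defeats every polynomial.

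## 2 Related Work

Unions of boxes are efficiently learnable in constant dimension [6]. Over discrete domains they are efficiently learnable with queries when there are $O(\log d)$ boxes [5]. DNF formulas of polynomial size are learnable in time $2^{\tilde O(n^{1/3})}$ [21]. This does not conflict with our bounds, whose instances have exponentially many terms.

Hardness of learning DNF with arbitrary hypotheses has been derived from planted subgraphs together with local generators [4], random $K$-SAT [10], local generators alone [11], and recently subexponential LWE [29]. Angluin and Kharitonov [3] neutralize membership queries by attaching signatures and verification transcripts to the examples.

For DNF hypotheses, Alekhnovich et al. [2] prove NP-hardness, and Feldman [15] extends it to membership queries. His theorem is the closest predecessor of Theorem 13. Quantitative bounds under ETH appear in [7, 22].

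As stated, these lower bounds concern formulas whose number of variables is at least a fixed power of the number of terms. Some can be rescaled under stronger assumptions. We know of none that reaches every dimension $\omega(\log s)$, with or without queries.

Several of our tools are borrowed. Multiplying field elements by interpolation on a curve is due to Chudnovsky and Chudnovsky [9]. Checking a guessed polynomial locally follows the protocol of Aaronson and Wigderson [1], which Rubinstein [27] implemented with algebraic geometry codes. Chen and Williams [8] convert such protocols into low-dimensional orthogonality. Splitting a multiplier into short digits is the gadget decomposition of lattice cryptography [23]. Lemma 2 is the usual search-to-decision argument [26]. Lemma 4 adapts the partitioning method of Waters [30], which was applied to message authentication in [13, 20].

## 3 A Negative Result for Arbitrary Hypotheses

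In this section $T\ge3$ and $D$ are constants and $g$ is sufficiently large. Circuits may toss coins, since coins can be fixed by averaging. Let $X=\mathbb F^D\times\mathbb F$.

### 3.1 Hiding a Union of Quadrics

Call $g$ *hard* if no circuit of size $q^3$ distinguishes LPN samples from uniform elements of $X$ with advantage greater than $q^{-2}$.

**Lemma 2** *Under Assumption A, for every $T$ there is a $D$ for which infinitely many $g$ are hard.*

**Proof:** Take $D$ from the assumption with $k=10$. Given a distinguisher, we test a guess $\kappa_i=v$ as follows. Replace each sample $(a,b)$ by $(a+ze_i,b+zv)$, where $z$ is fresh and uniform and $e_i$ is the $i$th unit vector. A correct guess preserves the distribution, and an incorrect one makes it uniform.

Before each run of the distinguisher, choose a uniform $r\in\mathbb F^D$ and apply $(a,b)\mapsto(a,b+\langle r,a\rangle)$. This makes the secret uniform. By Hoeffding's inequality, $q^5$ runs decide the guess with error $e^{-\Omega(q)}$. Testing all $Dq$ guesses recovers $\kappa$ with a circuit of size at most $q^{10}$. □

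Fix a hard $g$ for the rest of this subsection. A *random quadratic* is a uniformly chosen polynomial of total degree at most 2 in $D$ variables over $\mathbb F$. Let $t=w2^g\le q$, and choose independent random quadratics $Q_1,\dots,Q_t$. Put
$$Z_j=\{(a,Q_j(a)):a\in\mathbb F^D\},\qquad Z=Z_1\cup\dots\cup Z_t.$$

For $0\le j\le t$, define a distribution $\mu_j$ as follows. Draw $J\geq1$ with $\Pr[J=i]=\beta(1-\beta)^{i-1}$. If $J\le j$, output a uniform point of $Z_J$. Otherwise output a uniform point of $X$. Then $\mu_0$ is uniform, and for every choice of the quadratics,
$$\mu_0(Z)\le t/q,\qquad \mu_t(X\setminus Z)\le(1-\beta)^t\le1/q. \tag{1}$$
In the next three lemmas, probabilities include the choice of the quadratics, and $3\le m\le q$.

**Lemma 3** *Let $0\le i\le t$. A circuit of size $2q^2$ that is given $Q_1,\dots,Q_i$ distinguishes $m$ samples of $\mu_t$ from $m$ samples of $\mu_i$ with advantage at most $t/q^2$.*

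**Proof:** It suffices to bound the advantage between $\mu_j$ and $\mu_{j-1}$ by $q^{-2}$ for each $j>i$.

Suppose we have $m$ samples that are either LPN samples or uniform. Choose random quadratics $Q_1,\dots,Q_{j-1}$ and $R$. For each sample $(a,b)$, draw $J$. If $J<j$, replace the sample by a uniform point of $Z_J$. Otherwise replace it by $(a,b+R(a))$.

Uniform samples become samples of $\mu_{j-1}$. Since $\Pr[J=j\mid J\ge j]=\beta$, LPN samples become samples of $\mu_j$, with the independent random quadratic $Q_j=\langle\kappa,\cdot\rangle+R$. The transformation adds $mt\cdot\mathrm{poly}(g)$ gates, so the whole circuit has size at most $q^3$. □

Say that a circuit *forges in* a set if it outputs a point of that set different from all its input samples. We first consider a single quadric.

**Lemma 4** *A circuit of size $q^3/2$ that is given $m$ samples of $\mu_1$ forges in $Z_1$ with probability at most $(m^2+2)/q$.*

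**Proof:** Let the probability be $p$. We build a distinguisher with inputs $(a_k,b_k)$, $k\le m$. It chooses a uniform affine function $u:\mathbb F^D\to\mathbb F$ and a random quadratic $R$.

- If $u(a_k)\ne0$, it sets $b_k'=u(a_k)b_k+R(a_k)$.
- If $u(a_k)=0$, it sets $b_k'=R(a_k)$ with probability $\beta$, and otherwise chooses $b_k'$ uniformly.

It runs the circuit on the pairs $(a_k,b_k')$ and obtains $(a^*,b^*)$. It accepts if this point differs from all those pairs, $u(a^*)=0$, and $b^*=R(a^*)$.

Suppose the inputs are LPN samples. Given $\kappa,u,R$, the new pairs are independent samples of $\mu_1$ for
$$Q_1=u\cdot\langle\kappa,\cdot\rangle+R.$$
This quadratic is uniform and independent of $u$. Hence $u$ is independent of $Q_1$, the new pairs and the output, taken together. Since $Q_1=R$ wherever $u$ vanishes, the acceptance probability is exactly $p/q$.

Suppose instead that the inputs are uniform, and let $H=\{k:u(a_k)=0\}$. The values of $u$ at distinct points are pairwise independent, so
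$$\Pr[|H|\ge2]\le\binom m2\left(q^{-2}+q^{-D-1}\right)\le m^2/q^2.$$
For fixed $u,a_1,\dots,a_m$ with $|H|\le1$, the vector $(b_k')$ is uniform. The event "$|H|\le1$ and $u(a^*)=0$" therefore has the same probability as when the circuit receives uniform samples independent of $u$. That probability is at most $1/q$.

On this event, condition on $u$, the new pairs, the $\beta$-coins and the circuit's coins. Then $R$ is uniform subject to at most one equation $R(a_k)=b_k'$. Any point other than $(a_k,b_k')$ lies on its graph with probability at most $1/q$. So the acceptance probability is at most $(m^2+1)/q^2$.

Since $g$ is hard, $p/q\le(m^2+2)/q^2$. □

**Lemma 5** *A circuit of size $q^2$ that is given $m$ samples of $\mu_t$ forges in $Z$ with probability at most $2tm^2/q$.*

**Proof:** Fix $j$. Forging in $Z_j$ can be recognized from $Q_j$ and the samples. By Lemma 3, its probability changes by at most $t/q^2\le1/q$ when $\mu_t$ is replaced by $\mu_j$.

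Given $m$ samples for a single quadric as in Lemma 4, regard that quadric as $Q_j$. Choose $Q_1,\dots,Q_{j-1}$. For each sample draw $J$, and if $J<j$ replace the sample by a uniform point of $Z_J$. This produces $m$ samples of $\mu_j$, on which we run the circuit.

A discarded sample has a uniform first component independent of the output, so it equals the output with probability at most $1/q$. By Lemma 4, the circuit forges in $Z_j$ from $\mu_j$ with probability at most $(m^2+m+2)/q$. Summing over $j$ gives $t(m^2+m+3)/q\le2tm^2/q$. □

### 3.2 Writing a Quadric with Few Terms and Few Variables

We use the following published facts about smooth projective geometrically irreducible curves over $\mathbb F_2$.

1. There is a constant $0<\gamma\le1$ such that, for every $g$, some curve of genus $g$ has at least $\gamma g$ rational places [14].
2. A curve of genus $g>1$ has a place of every degree greater than $2g$ [14, Lemma 2.1].
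3. The Riemann–Roch space $\mathcal L(G)$ of a divisor $G$ is zero if $\deg G<0$. It has dimension $\deg G+1-g$ if $\deg G\ge2g-1$ [28].

**Lemma 6** *For constants $T\ge3$ and $I$ there is a constant $B$ with the following property. For all large $g$ there are $N\le g$ and $\mathbb F_2$-linear maps $\Lambda_1,\dots,\Lambda_N:\mathbb F^I\to\mathbb F_2^B$ such that, for every $k\in\mathbb F^I$, the set $\{y:\langle k,y\rangle=0\}$ is a union of at most $2^{3g}$ sets of the form*
$$\{y:\Lambda_p(y)\in A_p\text{ for all }p\},\qquad A_p\subseteq\mathbb F_2^B. \tag{2}$$

**Proof:** Take a curve as in fact 1 and let $N=\lceil\gamma g/2\rceil$. Choose distinct rational places $P_\infty,P_1,\dots,P_N$ and a place $P_*$ of degree $w$. Identify the residue field at $P_*$ with $\mathbb F$, and write $\mathrm{ev}$ for evaluation there. Put
$$U=\mathcal L((2g-1)P_\infty),\qquad V=\mathcal L((w+2g-1)P_\infty),$$
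$$Y=\mathcal L((w+4g-2)P_\infty-P_*).$$
By fact 3, $U$ has dimension $g$ and $\mathrm{ev}$ is injective on it. The space $V$ has dimension $w+g$, and the kernel of $\mathrm{ev}$ on $V$ has dimension $g$, so $\mathrm{ev}(V)=\mathbb F$. Also $|Y|=2^{3g-1}$.

*Splitting into digits.* We claim that some $\theta_1,\dots,\theta_T\in\mathbb F$ satisfy $\sum_j\theta_j\,\mathrm{ev}(U)=\mathbb F$. If $\lambda:\mathbb F\to\mathbb F_2$ is linear and nonzero, the form $(\theta,x)\mapsto\lambda(\theta x)$ is nondegenerate. So for independent uniform $\theta_j$, the functional $\lambda$ vanishes on all the spaces $\theta_j\,\mathrm{ev}(U)$ with probability $2^{-gT}=1/q$. There are only $q-1$ choices of $\lambda$, which proves the claim. Consequently there are linear maps $u_j:\mathbb F\to U$ with
$$x=\sum_{j=1}^T\theta_j\,\mathrm{ev}(u_j(x))\qquad\text{for all }x\in\mathbb F.$$

*The maps.* Let $\ell=\lceil2(T+4)/\gamma\rceil$, so that $N\ell>w+4g-2$. The local ring at $P_p$, modulo the $\ell$th power of its maximal ideal, has $2^\ell$ elements. Let $\Lambda_p(y)$ list the images in this quotient of all the functions $u_j(y_i)$. This is a linear map to $B=IT\ell$ bits, and it does not depend on $k$.

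*The cover.* Given $k$, choose $v_{ij}\in V$ with $\mathrm{ev}(v_{ij})=k_i\theta_j$, and set
$$S(y)=\sum_{i,j}v_{ij}\,u_j(y_i)\ \in\ \mathcal L((w+4g-2)P_\infty).$$
Then $\mathrm{ev}(S(y))=\langle k,y\rangle$. Hence $\langle k,y\rangle=0$ exactly when $S(y)=S_0$ for some $S_0\in Y$.

Fix $S_0$. The divisor $(w+4g-2)P_\infty-\ell\sum_pP_p$ has negative degree. So $S(y)=S_0$ exactly when the two functions have the same image in each of the $N$ quotient rings. The image of $S(y)$ in the $p$th ring is determined by $\Lambda_p(y)$. Thus $\{y:S(y)=S_0\}$ has the form (2). □

A learner can query strings that are not correct encodings, so these must also be recognized by few terms.

**Lemma 7** *For constants $T\ge3$ and $D$ there is a $C$ such that, for all large $g$, there is an injection $\mathrm{enc}:X\to\{0,1\}^n$ with $n\le Cg$ satisfying the following.*

1. *Circuits of size $\mathrm{poly}(g)$ compute $\mathrm{enc}$, recognize its image, and invert it.*
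2. *The complement of the image is a DNF with at most $n2^{2g}$ terms.*
3. *For each $Q$ of degree at most 2, some DNF with at most $2^{3g}$ terms accepts $\mathrm{enc}(a,b)$ exactly when $b=Q(a)$.*

**Proof:** For $x=(a,b)$, let $\Phi(x)$ list $b$ and all monomials of degree at most 2 in $a$. The equation $b=Q(a)$ is a homogeneous linear equation in $\Phi(x)$. Apply Lemma 6 with $I=\binom{D+2}2+1$.

Write $x$ in a basis over $\mathbb F_2$, and split its bits into $r=(D+1)T$ groups of $g$ bits. Each bit of $\Lambda_p(\Phi(x))$ is a polynomial of degree at most 2 in these bits. Sorting its monomials by the groups they involve gives
$$\Lambda_p(\Phi(x))=\sum_{1\le i\le j\le r}\sigma_{pij},$$
where $\sigma_{pij}\in\mathbb F_2^B$ depends only on groups $i$ and $j$.

The string $\mathrm{enc}(x)$ consists of the bits of $x$, the bits of all the $\sigma_{pij}$, and one bit $\chi_{pv}$ for each $p\le N$ and $v\in\mathbb F_2^B$. This last bit indicates whether $\sum_{i\le j}\sigma_{pij}=v$. The length is at most $(r+r^2B+2^B)g$, and part 1 is immediate.

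Each bit after those of $x$ is a prescribed function of at most $\max(2g,r^2B)=2g$ earlier bits. For each such bit and each setting of its arguments, take the term asserting that setting and the wrong value of the bit. This proves part 2.

On correct encodings, the condition that $\Phi(x)$ lies in the set (2) is the single term
$$\bigwedge_p\ \bigwedge_{v\notin A_p}\bar\chi_{pv}.$$
This proves part 3. □

### 3.3 The Full Reduction

**Theorem 8** *Under Assumption A, for every positive integer $c$ there is a $C$ with the following property. No algorithm, whatever its hypotheses, PAC-MEMB learns centered $(s,d)$-instances with $\epsilon=1/10$ in time $s^c$ for all large $s$ and all $d\le C\log s$.*

**Proof:** Set $T=15c+2$. Take $D$ from Lemma 2 and then $C$ from Lemma 7. Suppose such a learner exists. Fix a large hard $g$, and put $s=2^{5g}$ and $m=s^c$.

*The instance.* Let $\varphi$ accept all incorrect encodings and the encodings of points of $Z$. By Lemmas 1 and 7, $A_\varphi$ is an agreement of at most
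$$t2^{3g}+n2^{2g}+2n\le s$$
boxes, in dimension $2n\le C\log s$. Write $\hat x=\iota(\mathrm{enc}(x))$. The distribution produces the origin with probability $\frac12$, a point $\hat x$ with $x\sim\mu_t$ with probability $\frac14$, and a point $\hat y$ with $y\sim\mu_0$ with probability $\frac14$. This is a centered instance for every choice of the quadratics.

*The distinguisher.* We are given $x_0,\dots,x_m$, all drawn from $\mu_t$ or all from $\mu_0$. Draw uniform $y_0,\dots,y_m$, and run the learner for at most $m$ steps.

Answer its $k$th request for an example, $k\ge1$, with the origin labeled 1, with $(\hat x_k,?)$, or with $(\hat y_k,0)$. These choices have probabilities $\frac12,\frac14,\frac14$. Answer membership queries by Lemma 1. When the value of $\varphi$ at a correct encoding $\mathrm{enc}(x)$ is needed, use 1 if $x\in\{x_1,\dots,x_m\}$ and 0 otherwise.

Finally, choose one of $(\hat x_0,?)$ and $(\hat y_0,0)$ by a fair coin. Accept if the hypothesis predicts its label within the time bound. The simulation takes time $m^2\,\mathrm{poly}(g)$, so it has a circuit of size $m^4\,\mathrm{poly}(g)\le q^2$.

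*Samples from $\mu_0$.* The points $x_0$ and $y_0$ are uniform and independent of the learner's run. The acceptance probability is at most $\frac12$.

*Samples from $\mu_t$.* The simulated answers and the final label all agree with $A_\varphi$ unless one of the following occurs.

- Some $x_k\notin Z$ or some $y_k\in Z$. By (1), this has probability at most $(m+1)(t+1)/q=o(1)$.
- Some simulated query decodes to a point of $Z\setminus\{x_1,\dots,x_m\}$. A circuit that outputs the decoding of a randomly chosen one of the $m$ possible queries then forges with probability at least $1/m$. By Lemma 5, this event has probability at most $2tm^3/q=2w2^{-g}=o(1)$.

Against the true teacher, the hypothesis has error at most $1/10$ with probability at least $9/10$. Its error conditioned on avoiding the origin is then at most $1/5$. The final test point has exactly this conditional distribution. Thus the acceptance probability is at least $0.72-o(1)$.

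The advantage exceeds $1/5$, which contradicts Lemma 3 with $i=0$. □

## 4 A Negative Result for Box Hypotheses

We now replace Assumption A by a worst-case assumption. Notation in this section is independent of Section 3.

A *binary constraint system* has variables with values in $[N]$ and constraints on pairs of distinct variables. Its *value* is the largest fraction of constraints satisfied by one assignment. It is *regular* if all variables occur in equally many constraints.

Guruswami, Lin, Ren, Sun and Wu [17, Theorem 1.3] give the following reduction for each constant $k$. In time $2^{O(n/k)}$, it maps bounded-occurrence 3SAT on $n$ variables to a binary system with $O_k(1)$ variables and constraints and with $N=2^{O(n/k)}$. The value is 1 for satisfiable formulas and at most $1-1/9600$ otherwise. We need a standard consequence.

**Lemma 9** *For all $\eta,\zeta>0$, bounded-occurrence 3SAT reduces in time $2^{O(\zeta n)}$ to regular binary systems with $O_{\eta,\zeta}(1)$ variables and constraints and with $N=\lfloor2^{\zeta n}\rfloor$. Satisfiable formulas give value 1, and unsatisfiable ones give value less than $\eta$. The constant in the exponent is absolute.*

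**Proof:** Expander replacement [24] makes the system of [17] regular and loses only a constant factor in the gap. Its constraint-versus-variable game is a biregular projection game with an absolute constant gap. By Rao's theorem [25], parallel repetition decreases the value of such a game exponentially, at a rate independent of the alphabet. So a number of repetitions depending only on $\eta$ brings the value below $\eta$.

Next, clone the variables on each side uniformly until the sides have equal size, and impose each constraint between all clones of its endpoints. The result is regular, and averaging over clones shows that its value is unchanged. The alphabet has size $2^{O_\eta(n/k)}$. Choose $k$ large, and pad the alphabet with values that satisfy no constraint. □

Fix a positive integer $c$, and put $\tau=32c+4$ and $\eta=1/(8\tau^2)$. Take a system from Lemma 9, with $\zeta$ to be chosen later and $n$ large. Let it have $K$ variables, each in $\Delta$ constraints. By taking disjoint copies, we may assume that $K$ is a multiple of $8\tau^2$ and that $K\ge2\tau(\Delta+1)$. Set
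$$L=\left\lceil\frac{8\tau^2\log N}K\right\rceil,\qquad h=KL,\qquad \Omega=[L]\times\Sigma,$$
where $\Sigma$ is an alphabet of constant size $2^{K/(2\tau)}\ge2\tau$. Note that $N\le2^h=O(N^{8\tau^2})$.

**The Code:** A random word of $\Sigma^L$ agrees with a fixed word in more than $L/(2\tau)$ places with probability at most
$$2^L|\Sigma|^{-L/(2\tau)}\le2^{-h/(8\tau^2)}\le1/N.$$
Greedy search therefore finds, in time $2^{O(h)}$, $N$ words with pairwise agreements at most $L/(2\tau)$. Regard them as $L$-element sets $\Gamma(1),\dots,\Gamma(N)\subseteq\Omega$.

Call a subset of $\Omega$ *small* if it has at most $\tau L$ elements. A small set contains fewer than $2\tau$ codewords, because the union of $2\tau$ codewords has size at least
$$2\tau L-\binom{2\tau}2\frac L{2\tau}>\tau L.$$
The number of subsets of $\Omega$ of size at most $2\tau L$ is at most
$$\left(\frac{e|\Sigma|}{2\tau}\right)^{2\tau L}\le2^h. \tag{3}$$

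**The Target:** Give each variable $u$ a *block* $\Omega_u$ of coordinates, identified with $\Omega$. There are $r=|\Sigma|h$ coordinates in all.

A *test* consists of a constraint on variables $u,v$ and small sets $A_u\subseteq\Omega_u$ and $A_v\subseteq\Omega_v$. We require that no pair $(a,b)$ satisfying the constraint has both $\Gamma(a)\subseteq A_u$ and $\Gamma(b)\subseteq A_v$. The *star set* of the test is
$$W=(\Omega_u\setminus A_u)\cup(\Omega_v\setminus A_v).$$
It meets both blocks. Tests exist, since we may take $A_u=A_v=\emptyset$. By (3), there are at most $K\Delta2^{2h}\le2^{3h}$ of them.

Define $f$ on $\{0,*,1\}^r$ by putting $f(z)=0$ if the set of starred coordinates of $z$ is the star set of a test, and $f(z)=1$ otherwise. This function can be evaluated in time $2^{O(h)}$ without solving the system. A *cell* is a subset of $\{0,*,1\}^r$ obtained by fixing some coordinates.

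**Claim 10** *If the system has value 1, then $f^{-1}(1)$ is a union of at most $2^h+r^3+K^2r2^{3h}$ cells.*

**Proof:** Let $(a_u)$ be a satisfying assignment. We cover each $z\in f^{-1}(1)$ by a cell contained in $f^{-1}(1)$.

*No stars.* Fix the coordinates $\Gamma(a_u)$ in every block to their values in $z$. Every star set of a test meets these $h$ coordinates, so $f=1$ on the cell. There are $2^h$ such cells.

*Stars in at least three blocks.* Fix three stars in different blocks. There are at most $r^3$ such cells, and $f=1$ on each.

*Stars in one or two blocks.* Fix one star, say in $\Omega_u$. For $v=u$, and for each neighbor $v$ of $u$, do the following. If the unstarred part of $\Omega_v$ is small, fix the whole block as in $z$. Otherwise fix its first $\tau L+1$ unstarred coordinates as in $z$.

Suppose that some $z'$ in this cell has $f(z')=0$. Because of the fixed star, its test involves $u$ and a neighbor $v$. The unstarred parts of $z'$ in these two blocks are small, so both blocks were fixed entirely. Hence $z$ agrees with $z'$ on them. In particular $z$ has stars in both, and therefore nowhere else. So $z$ and $z'$ have the same starred coordinates, contradicting $f(z)=1$.

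Such a cell is determined by the blocks containing stars, the chosen star, at most two sets counted by (3), and at most $(\Delta+1)(\tau L+1)\le h$ bits. This gives at most $K^2r2^{3h}$ cells. □

Encode $0,*,1$ by $00,10,11$. Let $\varphi:\{0,1\}^{2r}\to\{0,1\}$ equal $f$ on correct encodings, and equal 1 whenever some pair is $01$. Each cell becomes one term, and the incorrect encodings need $r$ more terms. If the system has value 1, Lemma 1 therefore gives an agreement $A_\varphi$ of at most $s$ boxes in dimension $d$, where
$$s=2^{4h},\qquad d=4r=|\Sigma|\log s.$$
We identify each $z\in\{0,*,1\}^r$ with the image of its encoding under $\iota$.

The distribution produces the origin with probability $\frac12$, and a uniform $z\in\{0,1\}^r$ with probability $\frac14$. With the remaining probability $\frac14$ it chooses a uniform $z\in\{0,1\}^r$ and a uniform test, and replaces the coordinates of $z$ in the test's star set by stars. These three kinds of example have labels 1, "?" and 0.

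**Reading the Hypothesis:** A hypothesis box meets $\{0,*,1\}^r$ in a product $\prod_jI_j$. Our encoding is coordinatewise monotone in the order $0<*<1$. So if $I_j$ contains 0 and 1, it also contains $*$.

Let the *support* of the box be $A=\{j:I_j\ne\{0,*,1\}\}$. The box contains at most a $2^{-|A|}$ fraction of $\{0,1\}^r$. Call the box *revealing* if it meets $\{0,1\}^r$, its support has size at most $\tau h/4$, and its support meets the star set of every test.

**Claim 11** *If a revealing box exists, the system has value at least $\eta$.*

**Proof:** Let $A$ be its support, and put $A_u=A\cap\Omega_u$. At most $K/4$ of these sets are not small. By regularity, at least half of the constraints have small sets at both ends.

Such a constraint, together with $A_u$ and $A_v$, cannot be a test, since its star set would miss $A$. So some pair satisfying it has its codewords inside $A_u$ and $A_v$.

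Assign to each $u$ a uniformly random value whose codeword lies in $A_u$, or an arbitrary value if there is none. Each of the constraints above is satisfied with probability at least $1/(2\tau)^2$. The expected fraction satisfied is at least $1/(8\tau^2)$. □

**Claim 12** *A box hypothesis with at most $2^{8ch}$ boxes and error at most $2^{-4h}$ contains a revealing box.*

**Proof:** The boxes cover at least half of $\{0,1\}^r$, since otherwise the error exceeds $1/8$. Those with support larger than $\tau h/4=(8c+1)h$ together cover at most a $2^{-h}$ fraction. So at least a quarter of the points $z\in\{0,1\}^r$ lie in a box with support of size at most $\tau h/4$.

Suppose that no box is revealing. For each such $z$, some test has a star set that misses the support of the box containing $z$. Starring those coordinates keeps the point in the box and makes its true label 0. The error is therefore at least $\frac14\cdot\frac14\cdot2^{-3h}>2^{-4h}$, a contradiction. □

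**Theorem 13** *Under randomized ETH, for every positive integer $c$ there is a $C$ with the following property. No algorithm that outputs box hypotheses PAC-MEMB learns centered $(s,d)$-instances with $\epsilon=1/s$ in time $(s/\epsilon)^c$ for all large $s$ and all $d\le C\log s$.*

**Proof:** Consider the following procedure for 3SAT. Build the system and list its tests. Run the learner for at most $(s/\epsilon)^c=2^{8ch}$ steps, supplying examples from the distribution above and answering queries by Lemma 1 and the definition of $f$. Accept if it outputs a box hypothesis containing a revealing box.

This takes time $2^{O(ch)}=2^{O(c\tau^2\zeta n)}$, with absolute constants in the exponents. Choose $\zeta$, depending only on $c$ and $\xi$, so that the time is $O(2^{\xi n})$. This choice bounds $K$ and hence $|\Sigma|$. Let $C$ be the bound on $|\Sigma|$.

If the formula is satisfiable, the learner faces a centered instance with $d\le C\log s$. By Claim 12, the procedure accepts with probability at least $9/10-o(1)$, where the $o(1)$ accounts for sampling tests with fair coins. If the formula is unsatisfiable, Claim 11 shows that it never accepts. This contradicts randomized ETH. □

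The two theorems together give the limits announced in the introduction.

**Corollary 14** *Either assume Assumption A and allow arbitrary hypotheses, or assume randomized ETH and require box hypotheses. Then agreements of $s$ boxes in $E^d$ with a known, samplable intersection are not PAC-MEMB learnable*

1. *in time $\mathrm{poly}(s,1/\epsilon)$ for all $d\le\rho(s)\log s$, where $\rho$ is any function tending to infinity; or*
2. *in time $\mathrm{poly}(s,1/\epsilon)\cdot2^{o(d)}$ for all $s$ and $d$.*

**Proof:** Let $c$ exceed the degree of the polynomial by one. For each fixed $C$, either learner would meet the time bound of Theorem 8 or Theorem 13, as appropriate, for all large $s$ and all $d\le C\log s$. □
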